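# Reset-Free Symbolic Quick Error Detection: Tight Completeness Bounds for Local, Recoverable Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic quick error detection (SQED) looks for processor bugs by running instructions together with duplicates on a second set of locations and comparing the two sets. Lonsing, Mitra, and Barrett proved that SQED is sound and that it finds every bug admitting a bug-specific test. Their guarantee for arbitrary bugs requires single-instruction correctness and special reset instructions. In the same model, we prove a completeness theorem that needs neither resets nor a bug-specific test.

Suppose that each step accesses at most $p$ locations, and that from every reachable state at most $d$ ordinary instructions lead to a state in which any next instruction executes correctly. Suppose also that the processor has at least $48pk(d+1)$ locations and a bug that can be triggered in $k$ steps. We show that, for some pairing of the locations, an interleaved QED test of length at most $48k(d+1)$ either ends with a mismatch or contains an instruction that modifies a location other than its output.

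Both bounds are optimal up to constant factors. Interleaving, the choice of pairing, and the check on non-output locations are each necessary. We also characterize exactly the processors that pass all tests, among those that have infinitely many locations, access only the locations named by each instruction, and can return to an initial state in a bounded number of steps.

## I. Introduction

Formal pre-silicon verification of a processor usually starts from properties written for that particular design, and its guarantees extend only as far as those properties do. Symbolic quick error detection (SQED) [2], [3] instead uses one design-independent self-consistency property [4]. The locations of the processor are split into an original and a duplicate half, which initially hold equal values. Bounded model checking (BMC) [5] then searches for a program that, run on both halves, leaves them unequal.

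Lonsing, Mitra, and Barrett [1] gave SQED a formal model and proved that it reports only real bugs. They also proved three completeness results.

- SQED finds a bug if a *bug-specific QED test* for it exists [1, Thm. 1]. Such a test must trigger the bug at its first duplicate instruction and preserve the resulting mismatch to the end.
- For single-instruction correct processors, a *soft-reset* instruction gives a further guarantee [1, Lemma 5]. The trigger must start in a QED-consistent state, stay within the original half, and leave the duplicate half intact.
- With *hard-reset* instructions as well, every incorrect but single-instruction correct processor is detected [1, Thm. 2]. These tests replay a program after restoring the entire state, and no longer use duplication.

This leaves open which processors can be verified by duplication tests without added hardware. It is observed in [1] that interleaved tests have sufficed in case studies, although they miss bugs in some pathological designs.

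We address this question with two parameters. A processor is *$p$-local* if each step reads or writes at most $p$ locations. It is *$d$-recoverable* if, from every reachable state, some sequence of at most $d$ instructions leads to a state in which any next instruction executes correctly. This sequence may depend on the state, overwrite data, mix the two halves, and execute incorrectly itself. The verifier does not have to know it. Besides the usual comparison of the halves, we use a *frame check*, which asks that each instruction change only its output location. Neither check refers to a specification.

Our **main results** are as follows.

1. *Completeness* (Theorem 1). Let a $p$-local, $d$-recoverable processor have at least $48pk(d+1)$ locations and a bug that can be triggered in $k$ steps. Then an interleaved QED test of length at most $48k(d+1)$ fails one of the two checks, for some pairing of the locations. If all bugs of the processor affect only output values, the usual comparison suffices.
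2. *Optimality* (Theorem 2). In this class of processors, $\Omega(pkd)$ locations and tests of length $\Omega(kd)$ are necessary.
3. *A converse to soundness* (Theorem 3). Suppose there are infinitely many locations, instructions access only the locations they name, and an initial state can always be reached in a bounded number of steps. Then all tests pass exactly when the processor is correct with respect to some specification of a slightly generalized form. Single-instruction correctness is not assumed.

Theorem 1 thus replaces the bug-specific conditions and the reset hardware of [1] by conditions on the processor and a bound on the trigger length. It does not subsume the hard-reset theorem, which also applies to processors outside our class. Theorem 2 shows that duplication tests cannot reach that generality.

Section II explains the idea of the proof. Sections III and IV fix the processor model and the notion of correctness. Section V defines tests and proves our main tool, and Section VI contains the results. Related work and open problems follow in Sections VII and VIII.

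## II. Overview of the Approach

We write an instruction as $(op,l,(l',l''))$, with output location $l$ and input locations $l',l''$. We write $\pi$ for the map from original to duplicate locations. The following example is a forwarding bug of the kind discussed in [1, Sec. VI-A].

**Example 1.** Consider a processor with 32-bit ADD and MUL instructions. A result is off by one exactly when the preceding instruction was a MUL that wrote to the current instruction's first input.

Suppose a test runs all original instructions before all duplicates. The first instruction of each half is correct, and the later ones err at the same positions in both halves. No such test fails, so by [1, Thm. 1] there is no bug-specific QED test. The processor also has no no-operation or reset instruction. Hence none of the completeness results listed above applies.

Now take distinct original locations $l_1,l_2$ and let
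$$i_1=(\mathsf{MUL},l_1,(l_1,l_1)),\quad i_2=(\mathsf{ADD},l_1,(l_1,l_1)),\quad i_3=(\mathsf{ADD},l_2,(l_2,l_2)).$$
In the interleaved test $i_1,i_2,\pi(i_1),i_3,\pi(i_2),\pi(i_3)$, instruction $i_2$ errs and $\pi(i_2)$ does not. The test ends with a mismatch between $l_1$ and $\pi(l_1)$.

Here the ordinary instruction $i_3$ does the job that a soft reset does in [1]. In general, three things can go wrong. The recovery sequence may overwrite the wrong value. It may contain an instruction that uses both halves, which no QED test allows. Finally, earlier duplicate instructions may make errors that hide the one we want to expose.

We handle these problems by choosing the pairing *after* the execution. The processor sees an initial state and a sequence of instructions, but it does not see $\pi$. If we run many copies of a bug trace on disjoint locations, any one of them could be the duplicate of the first. A processor that passes all tests must therefore reproduce the wrong result in every copy. Similarly, we force many unfinished copies to hold correct values. A short recovery sequence touches only a few copies. Once it has run, we finish an untouched copy correctly and declare it the duplicate of an untouched wrong copy.

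## III. Instruction and Processor Model

We use the model of [1].

**Definition 1 (Processor).** A processor $\mathcal P$ has a set $\mathcal V$ of values, a set $\mathcal L$ of locations, a set $Op$ of opcodes, and a set of non-architectural states, one of which is designated as initial.

- A *state* $s$ consists of an architectural part, which assigns a value $s(l)$ to each $l\in\mathcal L$, and a non-architectural part.
- A state is *initial* if its non-architectural part is the designated one. Its architectural part is arbitrary.
- The *instructions* are the elements of $Op\times\mathcal L\times\mathcal L^2$.
- A total function $T$ maps a state $s$ and an instruction $i$ to a successor $T(s,i)$.

The set $\mathcal L$ has even size or is countably infinite. We call $(s,i)$ a *step* and extend $T$ to instruction sequences, writing concatenation as juxtaposition. A state is *reachable* if it equals $T(s_0,\sigma)$ for an initial state $s_0$ and a sequence $\sigma$.

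An instruction $i=(op,l,(l',l''))$ *mentions* the locations in $loc(i)=\{l,l',l''\}$, and $out(i)=l$. We extend $loc$ to sequences. If $\tau$ is injective on $loc(i)$, then $\tau(i)$ is the instruction obtained by renaming the locations of $i$ by $\tau$.

**Definition 2 (Locality).** A set $F\supseteq loc(i)$ is a *footprint* of $(s,i)$ if the following holds for every state $s'$ that has the same non-architectural part as $s$ and agrees with $s$ on $F$:

- $T(s',i)$ and $T(s,i)$ have the same non-architectural part and agree on $F$;
- $T(s',i)$ agrees with $s'$ on all locations outside $F$.

A processor is *$p$-local* if every step has a footprint of size at most $p$. It is *operand-local* if $loc(i)$ is a footprint of every step $(s,i)$.

An operand-local processor is 3-local. One may think of $p$ as the number of ports to the registers and memory. Locality places no limit on the non-architectural state, which may record the whole execution.

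## IV. Formalizing Correctness and Recovery

In [1], a specification gives the result of each opcode as a function of its two input values. We call such specifications *ordinary*. Our proofs work for a slightly larger class, which we need for Theorem 3.

**Definition 3 (Specification).** The *signature* of a step $(s,(op,l,(l',l'')))$ consists of $op$, the pattern of equalities among $l,l',l''$, and the values $s(l),s(l'),s(l'')$. A *generalized specification* $Spec$ assigns a value to each signature.

A step $(s,i)$ *respects the frame* if $T(s,i)(l)=s(l)$ for all $l\ne out(i)$. It *conforms* to $Spec$ if it respects the frame and leaves the assigned value in $out(i)$.

Below, $Spec$ is a fixed generalized specification, which may in particular be ordinary. The only property we use is that the specified effect of an instruction depends only on the values in its own locations and commutes with injective renaming.

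**Definition 4 (Correctness and Bugs).** A state $s$ is *clean* if $(s,i)$ conforms for every instruction $i$. A processor is *correct* if all reachable states are clean, and *single-instruction correct* if all initial states are clean.

A *bug trace* is a sequence $i_1\dots i_k$, executed from an initial state, in which the last step is the only one that does not conform. If one exists, the processor has a *bug of depth $k$*.

A processor is incorrect exactly when it has a bug trace. As in [1], a wrong output value in a reachable state is a *type-A bug*, and a violation of the frame in a reachable state is a *type-B bug*.

**Definition 5 (Recovery).** A processor is *$d$-recoverable* if for every reachable state $s$ there is a sequence $r$ of at most $d$ instructions such that $T(s,r)$ is clean. It is *$d$-restartable* if the same holds with "initial" in place of "clean".

A single-instruction correct, $d$-restartable processor is $d$-recoverable. This covers Example 1, as well as single-instruction correct processors with a soft reset, both with $d=1$. Recoverability does not require a return to an initial state. For instance, it permits draining a pipeline while caches and predictors keep their contents.

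Some assumption has to take the place of resets, whatever form the tests have.

**Example 2.** Let $\mathcal V=\{0,1\}$, with one opcode specified by $f:\mathcal V^2\to\mathcal V$. The processor remembers the pair of input values of its first instruction. It always computes $f$ on that pair and $1-f$ on the other pairs. It is operand-local and single-instruction correct, and it has a bug of depth 2. Yet each of its executions conforms to some ordinary specification. The bug is therefore invisible to any check that is sound for all specifications and sees only the instructions and architectural states of one execution.

## V. Interleaved QED Tests and Late Pairing

**Definition 6 (Pairing).** A *pairing* is a partition of $\mathcal L$ into original locations $\mathcal L_O$ and duplicate locations $\mathcal L_D$, together with a bijection $\pi:\mathcal L_O\to\mathcal L_D$. A state $s$ is *QED-consistent* if $s(l)=s(\pi(l))$ for all $l\in\mathcal L_O$. An instruction is *original* if it mentions only original locations.

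**Definition 7 (Test).** An *interleaved QED test*, or simply a *test*, consists of a pairing $\pi$, a QED-consistent initial state, and an instruction sequence. The sequence merges original instructions $j_1,\dots,j_n$ with their duplicates $\pi(j_1),\dots,\pi(j_n)$. It preserves the order of both lists and places each $\pi(j_t)$ after $j_t$. The *length* of the test is $2n$.

The test *fails the QED check* if its final state is not QED-consistent. It *fails the frame check* if one of its steps does not respect the frame. It *fails* if it fails either check.

These are the sequences produced by the queue-based QED module of [7] when the queue is large enough. They include the standard tests of [1], in which all originals come first. The soundness argument of [1] carries over.

**Lemma 1 (Soundness).** *If $\mathcal P$ is correct with respect to some generalized specification, then no test fails.*

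*Proof.* Every step conforms, so the frame check passes. Consequently, the original half changes only through $j_1,\dots,j_n$, and the duplicate half only through their duplicates. By induction on $t$, the original half after $j_t$ corresponds under $\pi$ to the duplicate half after $\pi(j_t)$, because these two steps have the same signature. The case $t=n$ gives QED-consistency. ∎

To choose the pairing late, we need initial states that are QED-consistent for many pairings.

**Definition 8 (Cells).** Let $R$ be a positive even number. An *$R$-fold cell partition* of an initial state $s_0$ is a partition of $\mathcal L$ into *cells* such that $s_0$ is constant on each cell, and each cell is infinite or has even size at least $R$. A set of locations is *sparse* if it contains at most $R/2$ locations of each cell.

**Definition 9 (Matching).** Fix a cell partition, a sequence $\sigma$, and a sparse set $U\supseteq loc(\sigma)$. A *matching* for $\sigma$ is a bijection $\varphi:X\to Y$ between disjoint subsets of $U$ that maps each location into its own cell and satisfies two conditions.

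1. Each instruction of $\sigma$ has either all or none of its locations in $Y$. Those of the first kind are the *$Y$-instructions*.
2. Let $j_1,\dots,j_n$ be the other instructions of $\sigma$, in order. For some $h\le n$, the instructions $j_1,\dots,j_h$ mention only locations in $X$, the $Y$-instructions are $\varphi(j_1),\dots,\varphi(j_h)$ in this order, and each $\varphi(j_t)$ occurs after $j_t$.

The instructions $j_{h+1},\dots,j_n$ are called *pending*.

**Lemma 2 (Late Pairing).** *Let $s_0$ have an $R$-fold cell partition, and let $U\supseteq loc(\sigma)$ be sparse. Assume that no test from $s_0$ of length at most $2|\sigma|$ fails, and put $s=T(s_0,\sigma)$. Then:*

1. *Every step of $\sigma$, executed from $s_0$, respects the frame.*
2. *If $\varphi:X\to Y$ is a matching for $\sigma$ and $l\in X$ is not the output of a pending instruction, then $s(l)=s(\varphi(l))$.*

*Proof.* We extend a given matching $\varphi$ to a pairing $\pi$, one cell $C$ at a time. The locations of $X\cap C$ are original and are paired with those of $Y\cap C$ by $\varphi$. Each remaining location of $U\cap C$ is declared original and given a partner in $C\setminus U$. There are enough partners because $U$ is sparse. The number of locations left in $C$ is even or countably infinite, and we pair them arbitrarily. Partners lie in the same cell, so $s_0$ is QED-consistent.

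All of $j_1,\dots,j_n$ are original for $\pi$. Appending $\pi(j_{h+1}),\dots,\pi(j_n)$ to $\sigma$ therefore gives a test of length at most $2|\sigma|$, and this test does not fail. The empty map is always a matching, so the first claim follows from the frame check.

For the second claim, no appended instruction has output $l$, since $l$ is original. None has output $\varphi(l)$, since no pending instruction has output $l$. The appended steps respect the frame, so $s(l)$ and $s(\varphi(l))$ survive to the end of the test. By the QED check, they are equal. ∎

## VI. Soundness and Completeness Without Resets

We first move a bug trace to an initial state with large cells. This is the only use of locality in the proof of Theorem 1.

**Lemma 3.** *Let $\mathcal P$ be $p$-local, let $R$ be positive and even, and let $|\mathcal L|\ge pkR$. If $w$ is a bug trace of length $k$, then $w$ is also a bug trace from an initial state that has an $R$-fold cell partition.*

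*Proof.* Let $w$ be a bug trace from $s$. Choose a footprint of size at most $p$ for each of its steps, and let $F$ be their union. Then $|F|\le pk$ and $loc(w)\subseteq F$. Choose pairwise disjoint sets $C_l\ni l$ of size $R$, one for each $l\in F$, and add all remaining locations to one of them. Let $s_0$ be the initial state with value $s(l)$ throughout $C_l$. The sets $C_l$ form an $R$-fold cell partition of $s_0$.

By Definition 2 and induction, the executions of $w$ from $s$ and from $s_0$ agree at every step on $F$ and on the non-architectural part. Neither changes a location outside $F$. Hence a step conforms in one execution exactly when it conforms in the other. ∎

**Lemma 4.** *Let $\mathcal P$ be $d$-recoverable and put $R=48(d+1)$. Let $w=i_1\dots i_k$ be a bug trace from an initial state $s_0$ that has an $R$-fold cell partition in which the locations of $w$ lie in distinct cells. Then some test from $s_0$ of length at most $Rk$ fails.*

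Note that the partition constructed in Lemma 3 puts the locations of $w$ in distinct cells.

*Proof.* Assume that no such test fails. Let $m$ be the even number in $\{3d+2,\,3d+3\}$, and let $A=loc(w)$.

**Tracks.** A *track* is a map $\tau:A\to\mathcal L$ that sends each location into its own cell. Tracks are injective, because the locations of $A$ lie in distinct cells. Fix $7m+2$ tracks with pairwise disjoint images, one of which is the identity.

The *content* of $\tau$ in a state $s$ is the function $l\mapsto s(\tau(l))$ on $A$. In $s_0$, all tracks have the same content $x_0$. Let $x_t$ be the result of applying $i_1,\dots,i_t$ to $x_0$ according to $Spec$. By Definition 3:

> $(*)$ If $\tau$ has content $x_{t-1}$ and $\tau(i_t)$ is executed respecting the frame, then the step conforms if and only if the new content of $\tau$ is $x_t$.

Every sequence below starts in $s_0$. It contains at most $k$ instructions on each track, and possibly one further sequence $r$ with $|r|\le d$. Let $U$ be the union of the track images and $loc(r)$. Each cell contains at most
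$$7m+2+3d\le 24d+23\le R/2$$
locations of $U$. The length of the sequence is at most $(7m+2)k+d\le Rk/2$. Thus Lemma 2 applies to every sequence we consider. In particular, all steps respect the frame, so the content of a track changes only when one of its locations is an output.

A *block* is a piece of the sequence that runs on one or two tracks reserved for it. Matching a track $\tau$ with a track $\tau'$ means mapping $\tau(l)$ to $\tau'(l)$ for all $l\in A$. Blocks are matched by matching their corresponding tracks.

**Step 1: A wrong copy next to a correct, shorter copy.** An *$E$-block* runs $w$ on one track. Begin with two such blocks $E_1E_2$, where $E_1$ uses the identity track. Since $w$ is a bug trace from $s_0$, statement $(*)$ shows that this track ends with some content $y\ne x_k$.

On two unused tracks $a$ and $b$, continue with
$$a(i_1),\ b(i_1),\ a(i_2),\ b(i_2),\ \dots,\ a(i_k),\ b(i_k),$$
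stopping after the first of these steps that does not conform.

There is such a step. Otherwise $a$ would end with content $x_k$. Matching the identity track with $a$ leaves only $E_2$ and the instructions on $b$ pending, so Lemma 2 would give $y=x_k$.

Moreover, this step is on $a$. Suppose it were $b(i_t)$. Then $a$ has content $x_t$. Match $E_1$ with $E_2$ and $a$ with $b$. Nothing is pending, so $b$ also has content $x_t$, contradicting $(*)$.

We have therefore stopped at $a(i_t)$ for some $t$, which we now fix. Track $a$ has some content $z\ne x_t$, and track $b$ has content $x_{t-1}$. Call the block just executed
$$G_1=a(i_1)\,b(i_1)\cdots a(i_{t-1})\,b(i_{t-1})\,a(i_t).$$
A *$G$-block* is a copy of $G_1$ on two tracks, called its first and second track. An *$H$-block* is such a copy without the last instruction. It is empty if $t=1$, but still has two tracks.

**Step 2: Many copies of both kinds.** Using new tracks for every block, extend the sequence to
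$$\sigma=E_1E_2\;\;G_1\cdots G_m\;\;E'_1\cdots E'_m\;\;G'_1\cdots G'_m\;\;H_1\cdots H_m,$$
where the letters indicate the kinds of blocks. This uses all $7m+2$ tracks. We claim that in $T(s_0,\sigma)$:

- (a) the first track of every $G_j$ has content $z$;
- (b) the first track of every $H_c$ has content $x_{t-1}$.

Claim (a) holds for $j=1$ by Step 1. For $j>1$, match $E_1$ with $E_2$ and $G_1$ with $G_j$. The $Y$-instructions are $E_2G_j$, and the other instructions begin with $E_1G_1$, so this is a matching. No pending instruction mentions a track of $G_1$. Lemma 2 gives (a).

For (b), first match $E_1$ with $E_2$ and $G_1$ with $H_c$. The last instruction of $G_1$ is now pending, but no pending instruction mentions the second track of $G_1$. Hence the second track of $H_c$ has content $x_{t-1}$.

Now use another matching for the same sequence. Match $E_1$ with $E_2$. In each of the groups $G$, $E'$, and $G'$, match the first block with the second, the third with the fourth, and so on. This is possible because $m$ is even. In every $H$-block, match the first track with the second. Nothing is pending, so the two tracks of $H_c$ have equal contents. This proves (b).

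**Step 3: Recovery.** Choose $r$ with $|r|\le d$ such that $T(s_0,\sigma r)$ is clean. Call a block *touched* if $r$ mentions a location of one of its tracks. At most $3d\le m-2$ blocks are touched.

Let $G_j$ be the first untouched block among $G_1,\dots,G_m$. Since $G_1,\dots,G_{j-1}$ are touched, at most $3d-(j-1)$ blocks of the group $G'$ are touched. We can therefore select

- two untouched blocks of the group $E'$,
- $j-1$ untouched blocks of the group $G'$, and
- one untouched block $H_c$.

Let $a'$ be the first track of $H_c$, and append $e=a'(i_t)$ to $\sigma r$. By (b), and because $H_c$ is untouched, $a'$ has content $x_{t-1}$ just before $e$. That state is clean, so $a'$ has content $x_t$ after $e$. By (a), and because $G_j$ is untouched, the first track of $G_j$ still has content $z$.

**Step 4: The final matching.** In $\sigma re$, match $E_1,E_2,G_1,\dots,G_j$ with the selected blocks, in order. In particular, $G_j$ is matched with $H_c$.

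Condition 1 of Definition 9 holds because $r$ avoids the selected blocks and every other instruction lies on a single track. The $Y$-instructions consist of two $E$-blocks, then $j-1$ blocks of kind $G$, and then $H_ce$, which is one more complete $G$-block. They form the image of the prefix $E_1E_2G_1\cdots G_j$, and all of them occur after that prefix. Thus condition 2 holds as well.

The pending instructions are those of $G_{j+1},\dots,G_m$, of the unselected later blocks, and of $r$. None mentions a track of $G_j$. Lemma 2 now gives $z=x_t$, a contradiction. ∎

**Theorem 1.**

- *If a test fails, then $\mathcal P$ is not correct with respect to any generalized specification.*
- *Let $\mathcal P$ be $p$-local and $d$-recoverable, with $|\mathcal L|\ge48pk(d+1)$. If $\mathcal P$ has a bug of depth at most $k$, then some test of length at most $48k(d+1)$ fails. If $\mathcal P$ has no type-B bug, this test fails the QED check.*

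*Proof.* The first part is Lemma 1. For the second, apply Lemmas 3 and 4, with $R=48(d+1)$, to a bug trace of length at most $k$. Without type-B bugs, the frame check cannot fail. ∎

The bug trace in Theorem 1 may start in a QED-inconsistent state. It may depend on particular locations and values, and the bug may corrupt any locations in its footprint. The processor may also have any number of other bugs that interfere with it.

**Corollary 1.** *Let $\mathcal P$ be $p$-local and $d$-recoverable.*

1. *If $\mathcal L$ is infinite, then $\mathcal P$ is correct if and only if no test fails.*
2. *Suppose that every reachable state can be reached from an initial state in fewer than $k$ steps, and that $|\mathcal L|\ge48pk(d+1)$. Then $\mathcal P$ is correct if and only if no test of length at most $48k(d+1)$ fails.*

*Proof.* An incorrect processor has a bug of some depth, which in the second case can be taken to be at most $k$. Apply Theorem 1. ∎

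### A. Optimality

Both bounds in Theorem 1 have the right order of growth.

**Theorem 2.** *Let $p\ge3$, $k\ge2$, $d\ge3$, and $q=\max(1,p-3)$. In each case below there is a finite processor with $n$ locations and an ordinary specification that is $p$-local, $d$-recoverable, and single-instruction correct, has no type-B bug, and has a bug of depth $k$.*

1. *For every even $n$ with $q(k-1)<n\le q(k-1)d$, it can be chosen so that no test fails.*
2. *For every even $n\ge k$, it can be chosen so that no test of length at most $(k-1)d$ fails.*

*Proof.* See the appendix. ∎

Since $q(k-1)d\ge pkd/8$, the number of locations needed to guarantee detection is $\Theta(pkd)$, and the test length needed is $\Theta(kd)$. The processors in the proof have no no-operation instructions, so the extended tests of [1] do not help.

The three features of our tests are also needed, however many locations there are.

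**Proposition 1.** *For every even $n\ge2$ and each property below, there is a single-instruction correct, 4-local, 3-restartable processor with $n$ locations and a bug of depth at most 3 that has this property.*

1. *No test fails the QED check.*
2. *No test that runs all originals before all duplicates fails.*
3. *No test that uses a given fixed pairing fails.*

*Proof.* For the first property, let the processor count steps modulo 4. The third instruction of each round writes a wrong value and records its output location and the right value. The fourth step restores that value and clears the record before executing its instruction. After any even number of steps, the architectural state is that of a correct processor. Tests have even length, so Lemma 1 shows that they pass the QED check.

Example 1 has the second property. For the third, count steps modulo 2, and let the second instruction of each round write a wrong value exactly when it mentions both halves of the given pairing. No test for that pairing contains such an instruction. ∎

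### B. Extensions

A fixed pairing does suffice in Theorem 1 if the architectural behavior of $\mathcal P$ from initial states is invariant under all permutations of $\mathcal L$. Indeed, any pairing is carried to any other by a permutation, and this permutation maps failing tests to failing tests.

Recoverability refers to a specification, whereas restartability does not. For operand-local processors, restartability lets us derive a specification from the tests themselves.

**Theorem 3.** *Let $\mathcal P$ be operand-local and $d$-restartable.*

1. *Let $k\ge1$ and $|\mathcal L|\ge144k(d+1)$. If no test of length at most $48k(d+1)$ fails, then there is a generalized specification with respect to which $\mathcal P$ has no bug of depth at most $k$.*
2. *If $\mathcal L$ is infinite, then no test fails if and only if $\mathcal P$ is correct with respect to some generalized specification.*

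*Proof.* See the appendix. ∎

Generalized specifications cannot be replaced by ordinary ones here, since by Lemma 1 every processor that is correct for a generalized specification passes all tests.

Theorem 3 also reduces the work left for single-instruction checking. There are five equality patterns on three locations. To compare the derived specification with the intended one, it suffices to check five instructions per opcode, one for each pattern, from all initial states.

## VII. Related Work

Self-consistency checking for processors goes back to Jones, Seger, and Dill [4]. SQED was developed in [2], [3], interleaving is used in [6], [7], and [8] surveys the area.

Our closest predecessor is [1]. We take from it the model, the soundness argument, the freedom to choose the pairing, and the idea of running a duplicate instruction in a state where it must execute correctly. The frame check is one conjunct of its abstract specification. That paper also notes that strong connectivity comes close to providing a bug-specific test, and argues informally that the remaining conditions are often satisfiable. Theorems 1 and 2 give a rigorous quantitative counterpart for interleaved tests. Footprints and frame conditions are standard in program verification [9].

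For hardware accelerators, A-QED is complete given single-action correctness and strong connectivity [10], [11, Lemma 3]. Strong connectivity can be dropped if two separate executions from reachable states are compared [11, Lemma 4]. G-QED [12] extends the approach beyond non-interfering accelerators. Recoverability plays a role similar to that of strong connectivity in these results. However, functional consistency in [11] may compare an output with any earlier output of the execution. A QED test requires both values to survive until its final state, and requires every instruction, including those used for recovery, to stay in one half and be duplicated. These constraints are the source of the difficulty in Lemma 4 and of the lower bounds in Theorem 2.

S²QED [13] and its gap-free extension [14] use two instances of the processor with symbolic initial states. The extension adds properties generated from a model of the instruction set. SEPE-SQED [15] and TIUP [16] use instruction semantics, through equivalent programs and tautologies respectively, to expose bugs that affect originals and duplicates alike. Our tests use one instance, one execution, and no instruction semantics.

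## VIII. Conclusion and Future Work

For $p$-local, $d$-recoverable processors, interleaved SQED with a free pairing and a frame check detects the presence of any bug of depth at most $k$ once there are $48pk(d+1)$ locations. Tests of length $48k(d+1)$ suffice, and no reset or no-operation instruction is needed. Both bounds are tight up to constant factors.

We have not optimized the constants. The location bound exceeds the size of a typical register file, so it is meaningful when $\mathcal L$ includes memory, as it does in the model of [1]. That model treats all locations alike and completes each instruction in one step. Extending the result to load/store architectures and to delayed write-back remains open. It would also be useful to know how few pairings a model checker has to try. By Proposition 1, one is not enough in general.

## References

[1] F. Lonsing, S. Mitra, and C. Barrett, "A theoretical framework for symbolic quick error detection," FMCAD, 2020. arXiv:2006.05449.

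[2] D. Lin, E. Singh, C. Barrett, and S. Mitra, "A structured approach to post-silicon validation and debug using symbolic quick error detection," ITC, 2015.

[3] E. Singh, D. Lin, C. Barrett, and S. Mitra, "Logic bug detection and localization using symbolic quick error detection," IEEE TCAD, 2018. arXiv:1711.06541.

[4] R. B. Jones, C.-J. H. Seger, and D. L. Dill, "Self-consistency checking," FMCAD, 1996.

[5] A. Biere, A. Cimatti, E. Clarke, and Y. Zhu, "Symbolic model checking without BDDs," TACAS, 1999.

[6] F. Lonsing et al., "Unlocking the power of formal hardware verification with CoSA and Symbolic QED," ICCAD, 2019.

[7] K. Ganesan et al., "Effective pre-silicon verification of processor cores by breaking the bounds of symbolic quick error detection," arXiv:2106.10392, 2021.

[8] K. Devarajegowda et al., "QED and Symbolic QED: Dramatic improvements in pre-silicon verification and post-silicon validation," Foundations and Trends in Integrated Circuits and Systems, vol. 3, no. 2–3, 2024.

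[9] P. O'Hearn, J. Reynolds, and H. Yang, "Local reasoning about programs that alter data structures," CSL, 2001.

[10] E. Singh et al., "A-QED verification of hardware accelerators," DAC, 2020.

[11] S. Chattopadhyay et al., "Scaling up hardware accelerator verification using A-QED with functional decomposition," FMCAD, 2021. arXiv:2108.06081.

[12] S. Chattopadhyay et al., "G-QED: Generalized QED pre-silicon verification beyond non-interfering hardware accelerators," DAC, 2023.

[13] M. R. Fadiheh et al., "Symbolic quick error detection using symbolic initial state for pre-silicon verification," DATE, 2018.

[14] K. Devarajegowda et al., "Gap-free processor verification by S²QED and property generation," DATE, 2020.

[15] Y. Li, Q. Yang, Y. Ci, and E. Tian, "SEPE-SQED: Symbolic quick error detection by semantically equivalent program execution," DAC, 2024. arXiv:2404.03172.

[16] Y. Li, Y. Ci, and Q. Yang, "TIUP: Effective processor verification with tautology-induced universal properties," arXiv:2404.17094, 2024.

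## Appendix: Proofs

### Proof of Theorem 2

**The base processor.** Let $\mathcal L=\{1,\dots,n\}$ and $\mathcal V=\mathbb Z_n$. In both parts of the theorem, $n\ge k\ge2$. There is one opcode, specified by $(v,v')\mapsto v+1$.

Call an executed instruction *new* if its first input location was not the first input location of any earlier instruction. Call a location *armed* if it has been the output of exactly $k-1$ instructions, all of them new. In the processor $\mathcal P_0$, a new instruction whose output location is armed writes $v$ instead of $v+1$. All other steps conform.

The non-architectural state needs two flags and a saturating counter per location, so $\mathcal P_0$ is finite. It is operand-local and always respects the frame. No error occurs before step $k$, so it is single-instruction correct. Any $k$ instructions with a common output and distinct first inputs form a bug trace. There is no no-operation instruction, because every instruction changes the all-zero initial state.

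No test fails on $\mathcal P_0$. In a test, whether an instruction errs depends only on the instruction and its predecessors in the same half, and the condition is invariant under renaming. Thus the $t$-th original errs exactly when the $t$-th duplicate does. The induction in Lemma 1 then gives QED-consistency.

After $t$ steps, at most $\min(t,n)$ instructions have been new. Hence the number of armed locations is at most
$$\frac{\min(t,n)}{k-1}.\tag{1}$$
Writing once to an armed location disarms it and arms no other location. A state without armed locations is clean. So (1) also bounds the number of instructions needed for recovery.

**Part 2.** Modify $\mathcal P_0$ so that it makes no errors after the first $(k-1)d$ steps. Since $k\le(k-1)d$, the bug of depth $k$ remains. A state reached in at most $(k-1)d$ steps can be made clean by at most $d$ instructions, by (1). All later states are already clean. Tests of length at most $(k-1)d$ run as on $\mathcal P_0$ and do not fail.

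**Part 1 for $p=3$.** Here $n\le(k-1)d$, so $\mathcal P_0$ itself is $d$-recoverable by (1).

**Part 1 for $p\ge4$.** Here $q=p-3$. We extend $\mathcal P_0$ so that in step $t$ it also reads those of the locations $(t-1)q+1,\dots,tq$ that exist. When a location is first read in this way or first mentioned by an instruction, whichever comes earlier, the processor records its value before performing any write. The recorded values are therefore the initial values. Those of $1,\dots,q(k-1)$ are known after $k-1$ steps, and all are known after $(k-1)d$ steps.

The processor also maintains the equivalence relation on $\mathcal L$ generated by being mentioned in the same executed instruction. We call equivalent locations *linked*. It suppresses the errors of $\mathcal P_0$ in any state that satisfies one of the following conditions.

- (i) At least $k-1$ steps have been made, and the initial values of $1,\dots,q(k-1)$ are not pairwise distinct.
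- (ii) At least $(k-1)d$ steps have been made, and for some value occurring in the initial state, all locations with that initial value are linked.

With a saturating step counter, this processor is finite. It is $p$-local and single-instruction correct, and it respects the frame. If all initial values are distinct, neither condition holds after $k-1$ steps, so the bug of depth $k$ remains.

Condition (ii) never holds during a test, because a location and its partner have the same initial value and are never linked. Errors cannot occur before step $k$, so condition (i) suppresses either all errors of an execution or none. Every test therefore runs either correctly or as on $\mathcal P_0$, and no test fails.

It remains to prove recoverability. Consider a state reached in $t$ steps. If $t\le(k-1)d$, then by (1) at most $d$ instructions disarm all locations. Suppose $t>(k-1)d$. If (i) holds, the state is clean. Otherwise the initial state has at least $q(k-1)$ distinct values, and one of them occurs in at most
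$$\frac{n}{q(k-1)}\le d$$
locations. At most $d-1$ instructions link these locations. Then (ii) holds, and the state is clean. ∎

### Proof of Theorem 3

**Part 1.** Put $R=48(d+1)$. Let $(s,i)$ and $(s',i')$ be steps from initial states with the same signature. We show that they respect the frame and write the same value.

A *copy* of $i$ is an instruction $\tau(i)$ with $\tau$ injective on $loc(i)$. Its *initial result* is the value it writes from an initial state in which $\tau(l)$ holds $s(l)$ for each $l\in loc(i)$. This is well defined by operand-locality. Both $i$ and $i'$ are copies, and their initial results $v$ and $v'$ are the values written in the two given steps.

Fix a family $\mathcal F$ of $18d+1$ copies whose location sets are pairwise disjoint and avoid $loc(i)\cup loc(i')$. This needs at most $54d+9\le|\mathcal L|$ locations. We claim that at least $9d+1$ members of $\mathcal F$ have initial result $v$.

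Since $|\mathcal L|\ge3R$, we can partition $\mathcal L$ into cells $C_l$, for $l\in loc(i)$, each infinite or of even size at least $R$, such that $C_l$ contains $l$ and the corresponding location of every member of $\mathcal F$. Let $s_0$ be the initial state with value $s(l)$ on $C_l$. From $s_0$, execute
$$g_0\,g_1\cdots g_{6d}\;r\;e.$$
Here $g_0=i$, and $g_1,\dots,g_{6d}$ are distinct members of $\mathcal F$. The sequence $r$ has length at most $d$ and leads to an initial state. Call a copy *touched* if it shares a location with $r$. The last instruction $e$ is any unused, untouched member of $\mathcal F$. There are at least $18d+1-6d-3d=9d+1$ choices for $e$.

The sequence has length at most $7d+2\le Rk/2$ and mentions at most $9d+2\le R/2$ locations of each cell. So Lemma 2 applies to it and to its prefixes, and all its steps respect the frame. In particular, $(s_0,i)$ respects the frame, and by operand-locality so does $(s,i)$. For $c\ge1$, matching $g_0$ with $g_c$ in the prefix $g_0\cdots g_{6d}$ shows that $g_c$ writes $v$, as $g_0$ does.

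Let $g_c$ be the first untouched instruction among $g_0,\dots,g_{6d}$, so that $c\le3d$. At most $3d-c$ of the following $6d-c$ copies are touched. Hence at least $3d\ge c$ of them are untouched. Match $g_0,\dots,g_{c-1}$ with $c$ of these, in order, and match $g_c$ with $e$. This is a matching for the whole sequence, and no pending instruction mentions a location of $g_c$. By Lemma 2, $e$ writes $v$. Since $e$ runs in an initial state in which its locations still hold their values from $s_0$, its initial result is $v$. This proves the claim.

The same argument, applied to $(s',i')$ and the same family $\mathcal F$, shows that $(s',i')$ respects the frame and that at least $9d+1$ members of $\mathcal F$ have initial result $v'$. As $2(9d+1)>|\mathcal F|$, we get $v=v'$.

The steps from initial states thus define a generalized specification for which $\mathcal P$ is single-instruction correct. Being $d$-restartable, $\mathcal P$ is $d$-recoverable for this specification. Theorem 1 with $p=3$ now excludes bugs of depth at most $k$.

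**Part 2.** Suppose no test fails. The specification just constructed is determined by the steps from initial states, so it does not depend on $k$. Since $\mathcal L$ is infinite, Part 1 applies for every $k$, and $\mathcal P$ is correct with respect to this specification. The other direction is Lemma 1. ∎
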